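# Optimal Trade-offs between Feedback and Redundancy in Load Balancing for Black-Box Nonlinear Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rateless codes let a matrix-vector product run on workers of unknown speeds with almost no redundant computation and no reassignment of tasks. We determine what replaces this guarantee for nonlinear jobs. A master needs the exact values of a degree-$d$ polynomial over an infinite field at $m$ inputs. Its $p$ workers evaluate the polynomial as a black box at arbitrarily encoded points, and it may reassign their tasks $r$ times. For worst-case inputs, and worst-case time-varying speeds that are independent of the master's coins, we prove that the least expected number of evaluations is
$$(1+o(1))\,m\,g^{r}(\min\{d,\ln q\}),\qquad g(v)=1+\ln v,\qquad q=\min\{m,p\}\to\infty .$$
Here $g^r$ is the $r$-fold iterate, and $d=\infty$ covers arbitrary functions. Thus, for fixed $d$, one reassignment lowers the overhead from $d$ to $1+\ln d$, and no code does better. We also determine the asymptotic optimum when feedback is limited to $q^\theta$ bits with $\theta<1$, and when evaluations are lost independently with a known probability.

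## 1 Introduction

Many distributed jobs apply one expensive function to a large batch of inputs. Examples include batched matrix products and neural network inference. The workers' speeds vary unpredictably, so the master cannot divide the batch correctly in advance. A central task queue wastes no computation, but needs coordination after every task. Mallick et al. [1] showed that, for matrix-vector multiplication, a rateless code nearly matches the central queue without this coordination. They closed by asking for a principled rateless approach to nonlinear computations.

**The Problem of Nonlinearity.** If $f$ is linear, then $f(x_1+x_2)$ gives an equation in the desired values $f(x_1)$ and $f(x_2)$. If $f$ is quadratic, it also introduces an unknown cross term. Coding now has a cost, and so does coordination. We ask how close their best combination comes to ideal load balancing.

### 1.1 Previous Solution Approaches

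**Load Balancing Strategies.** Performing independent uncoded tasks on unreliable processors is the Do-All problem [5]. Near-optimal work is possible with continual access to shared memory [6], and limited connectivity is studied in [7, 8]. Attia and Tandon [4] approach ideal latency in simulations through repeated work exchange, and ask for the fundamental trade-offs involving coordination.

**Task Replication.** Without coordination, workers can choose chunks of the batch at random. This coupon-collector strategy works for every function and has logarithmic overhead [9].

**Erasure Coding for Nonlinear Computations.** Lagrange coded computing [2] recovers $m$ values of a degree-$d$ polynomial from any $d(m-1)+1$ coded evaluations. Together with replication, it is optimal for linear encoding, one round and worst-case stragglers. Rudow, Rashmi and Guruswami [3] allow arbitrary evaluation points, as we do, and obtain savings when the inputs are linearly dependent. Other methods handle more general functions approximately [11, 12, 13].

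### 1.2 The Sample-then-Code Approach and its Benefits

In every round except the last, our workers evaluate randomly chosen unfinished inputs. In the last round they finish the remaining inputs by Lagrange coding or replication. Suppose that an input left unfinished will later cost $v$ evaluations. Spending $a$ random evaluations per input now leaves a fraction about $e^{-a}$ unfinished. The best total cost per input is therefore
$$\min_{a\ge 0}\,(a+ve^{-a})=1+\ln v=:g(v).$$

This strategy has three benefits.

1. **Logarithmic Dependence on the Degree.** One reassignment replaces the factor $d$ by $1+\ln d$.
2. **Maximum Straggler Tolerance.** It uses no speed estimates and finishes even if only one worker makes progress.
3. **Optimality.** No use of coding in the earlier rounds improves the leading constant.

**Difference from Earlier Work.** The ingredients of the strategy are known [2, 8, 9], and iterated logarithms are familiar from parallel balls-into-bins problems [10]. Our main contribution is the matching lower bound for arbitrary randomized, adaptive codes. A recovery-threshold bound such as that of [2] does not give it, because a randomized strategy can afford to fail on some arrival patterns, and an adaptive one can repair its failures. Short codes are also real competitors. For instance, $d+1$ points on the line through two inputs recover both, and $(d+1)/2<1+\ln d$ for $d=2,3$.

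The algebraic tool in our proof is the splitting theorem of Lovitz and Petrov [14], a relative of the Kneser theorem for products of codes [15].

### 1.3 Main Theoretical Results

The *overhead* is the worst-case expected number of evaluations divided by $m$. Ideal load balancing has overhead 1.

**Theorem 1 (informal).** *Consider exact black-box evaluation of a degree-$d$ polynomial, with worst-case inputs and worker speeds fixed independently of the master's coins. As $q=\min\{m,p\}\to\infty$, the optimal overhead is asymptotic to*

- *$g^r(\min\{d,\ln q\})$, if the master may reassign tasks $r$ times;*
- *$\min\{d,(1-\theta)\ln q\}$, if it may broadcast $q^\theta$ bits in total, for fixed $0<\theta<1$.*

The formal statements are Theorems 2 and 3. In this model they answer the question of [1]: near-perfect load balancing without feedback is possible only for $d=1$. They also show how much feedback restores it. For linear strategies, the first formula holds even for a single known analytic function (Corollary 2).

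### 1.4 Organization

Section 2 gives the model and benchmarks, and Section 3 describes the strategy. Section 4 states the optimal trade-offs. Section 5 treats independent stragglers. Proofs appear in the Appendix.

## 2 Problem Formulation

### 2.1 System Model

The master holds inputs $x_1,\dots,x_m\in\mathbb F^N$, where $\mathbb F$ is an infinite field. It needs $f(x_1),\dots,f(x_m)$, and knows only that $f:\mathbb F^N\to\mathbb F$ is a polynomial of total degree at most $d$. We write $d=\infty$ when $f$ is an arbitrary function. Throughout,
$$q=\min\{m,p\},\qquad \ell=\ln q .$$

Each of the $p$ workers receives an unbounded *list* of points of $\mathbb F^N$. Their speeds are described by a *schedule* $w_1,w_2,\ldots\in[p]$. At step $t$, worker $w_t$ evaluates $f$ at the next point of its list and returns the result. The schedule is unknown to the master and does not depend on its random choices.

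After any step the master may perform a *reassignment*, which replaces all the lists. The lists and the reassignment times may depend arbitrarily on the inputs, on random coins and on everything observed so far. Thus $r$ reassignments divide the execution into $r+1$ *rounds*.

### 2.2 Performance Criteria

**Definition 1 (Computations).** $C$ is the first step at which the results received determine $f(x_1),\dots,f(x_m)$ among all functions of the given degree.

**Definition 2 (Overhead).** The overhead of a strategy is the supremum of $\mathbb E[C]/m$ over dimensions $N$, inputs, functions and schedules.

The latency is the time at which step $C$ occurs. We count only evaluations of $f$, and do not charge for encoding, decoding or storage.

### 2.3 Benchmarks for Comparison

**Ideal Load Balancing.** Reassigning after every step gives $C=m$.

**The Lagrange Coded Strategy [2].** To process $u$ inputs, pass a polynomial curve of degree at most $u-1$ through them. Give the workers points of the curve with distinct parameters. Any $d(u-1)+1$ results determine $f$ on the curve.

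**The Random Replication Strategy [9].** Divide the $u$ inputs into *chunks* of equal length $c$, padding the last chunk by repetition. Each list is a concatenation of independent, uniformly random chunks.

**Lemma 1 (Finishing without Feedback).** *Any $u\le m$ inputs can be finished without reassignment in at most $u\min\{d,\ell+3\}$ expected steps, by Lagrange coding or by random replication with $c=\lceil u/p\rceil$.*

## 3 Proposed Sample-then-Code Strategy

The strategy uses at most $\lfloor\ell\rfloor$ reassignments, so assume $r\le\ell$. Set $v_0=\min\{d,\ell+3\}$ and $v_j=g^j(v_0)$. Divide the batch into chunks of length $c=\lceil m/(p\ell^3)\rceil$.

1. **Sampling Rounds.** Suppose that $u$ chunks are unfinished and $j\ge1$ reassignments remain. Run random replication on these chunks until $\lceil u\ln v_{j-1}\rceil$ chunks have been completed, counting repetitions. Then reassign.
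2. **Final Round.** Finish the remaining inputs using Lemma 1.

If the workers hold the inputs and share the master's coins, a reassignment only has to announce the set of unfinished chunks. This takes at most $q\ell^3+1$ bits.

## 4 Performance Analysis

### 4.1 A Limited Number of Reassignments

**Theorem 2 (Overhead with $r$ Reassignments).** *As $q\to\infty$, the optimal overhead with at most $r$ reassignments is*
$$(1+o(1))\,g^r(\min\{d,\ln q\}),$$
*uniformly in $r\ge0$ and $d\in\{1,2,\dots,\infty\}$. The strategy of Section 3 attains it.*

*The lower bound also holds with high probability. For every strategy and every affinely independent batch, there are a function and a schedule for which $C\ge(1-o(1))\,m\,g^r(\min\{d,\ln q\})$ with probability $1-o(1)$.*

| Function | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| Degree 1 | 1 | 1 | 1 | 1 |
| Degree 2 | 2 | 1.693 | 1.527 | 1.423 |
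| Degree 3 | 3 | 2.099 | 1.741 | 1.555 |
| Degree 10 | 10 | 3.303 | 2.195 | 1.786 |
| Arbitrary | $\ln q$ | $\ln\ln q$ | $\ln\ln\ln q$ | $\ln\ln\ln\ln q$ |

*Table 1. Optimal overhead as $q\to\infty$, with numerical values rounded.*

Write $\log^* v$ for the number of natural logarithms needed to bring $v$ to at most 1.

**Corollary 1 (Feedback for Near-Perfect Load Balancing).** *Let $d\ge2$, and let $q$ be sufficiently large in terms of $\epsilon>0$. The least number of reassignments that permits overhead $1+\epsilon$ is*
$$\log^*\min\{d,\ln q\}+\frac{2+o(1)}{\epsilon},$$
*where $o(1)$ tends to zero with $\epsilon$.*

**Remark 1.** The lower bound divides the evaluations among the inputs, giving each input a *price*. An input recovered through a long code pays nearly $d$. Cheaper recoveries are fragile, so almost none can occur in the last round. In an earlier round, we show that short codes cannot bring the expected price below $g(v)$ when postponing costs $v$.

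### 4.2 A Limited Number of Feedback Bits

In a *broadcast strategy*, the workers know the inputs and share the master's coins. The master sends nonempty binary messages to all workers, at steps of its choice. A worker chooses its next point from the inputs, the coins and its own history of results and messages.

**Theorem 3 (Overhead with Limited Communication).** *Fix $0<\theta<1$. As $q\to\infty$, uniformly in $d$, the optimal overhead of broadcast strategies that send at most $q^\theta$ bits in total is*
$$(1+o(1))\min\{d,(1-\theta)\ln q\}.$$

**Remark 2.** Let $d$ be fixed and $m\ge p$. Then $p^\theta$ bits give no first-order gain, however they are divided into messages. A single message of $p^{1+o(1)}$ bits already gives overhead $1+\ln d$.

### 4.3 Known Functions

A strategy is *linear* if it evaluates points $\sum_i\alpha_ix_i$, with coefficients and reassignment times that depend only on the coins and the observed schedule. It finishes when each $f(x_i)$ is a scalar linear combination of the results, identically in the inputs. Such a strategy gains nothing from knowing $f$.

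**Corollary 2 (Linear Strategies).** *The formula of Theorem 2 is also the optimal overhead of linear strategies in the following cases.*

*(a) The function is any fixed nonconstant real-analytic $f:\mathbb R^N\to\mathbb R$. Here $d=\deg f$, with $d=\infty$ if $f$ is not a polynomial.*

*(b) The job consists of $m$ matrix products $\mathbf A_i\mathbf B_i$, and each task computes $(\sum_i\alpha_i\mathbf A_i)(\sum_i\alpha'_i\mathbf B_i)$. Here $d=2$.*

## 5 Analysis for Independent Stragglers

A similar recursion holds when the straggler statistics are known. In each of $r+1$ rounds, the master dispatches any finite multiset of points, chosen using all earlier results. Each evaluation is lost independently with probability $\xi$. After the last round, the results must determine all $m$ values with probability $1-o(1)$.

**Theorem 4 (Independent Stragglers).** *Fix $2\le d<\infty$, $r\ge0$ and $0<\xi<1$. As $m\to\infty$, the least expected number of dispatched evaluations, for worst-case inputs and functions, is $(W_r+o(1))m$, where*
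$$W_0=\frac d{1-\xi},\qquad W_{j+1}=\min_{\nu\in\{0,1,2,\dots\}}\big(\nu+\xi^\nu W_j\big).$$

Once again, it is optimal to replicate in the earlier rounds and to code only in the last.

## 6 Concluding Remarks

We have determined, to first order, how coding and feedback substitute for each other in exact black-box computation. For linear functions, coding removes the need for feedback. For every higher degree, it only changes the starting point of the recursion $v\mapsto1+\ln v$.

The lower bounds do not cover approximate recovery, or strategies that split the evaluation of $f$ into smaller operations. Encoders that adapt to the data can also exploit dependent inputs [3]. The corresponding trade-offs in these settings are natural next questions.

## Appendix A: Proof of the Upper Bounds

**Properties of $g$.** On $[1,\infty)$, the function $g$ is increasing, $1\le g(v)\le v$, and $g(v)/v$ is nonincreasing. Hence multiplying $v$ by a factor greater than 1 multiplies $g^r(v)$ by at most that factor.

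We have $g(v)\ge\ln v$, and $g(2y)\le2\ln y$ for $y\ge6$. Starting from $v\ge2$, the iterates therefore enter $[2,12]$ after $\log^*v+O(1)$ steps. Their excess $u$ over 1 evolves by $u\mapsto\ln(1+u)$, and $1/\ln(1+u)-1/u\to1/2$ as $u\to0$. So reaching $1+\epsilon$ takes $\log^*v+(2+o(1))/\epsilon$ steps.

This count, applied with $\epsilon\pm\epsilon^2$, deduces **Corollary 1** from Theorem 2. It also gives $g^{\lfloor\ell\rfloor}(\ell+3)=1+o(1)$, so more than $\ell$ reassignments are never needed.

**Proof of Lemma 1.** Lagrange coding takes at most $du$ steps. In random replication all chunks have the same length. The schedule alone therefore determines which list positions are completed, and in what order. So the completed chunks are independent and uniform. At any time, at most $p(c-1)$ evaluations belong to partly completed chunks.

For $c=\lceil u/p\rceil$ there are $G\le q$ chunks, and $cG\le u(1+1/p)$. With $H_G$ the harmonic number, the expected cost is at most
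$$cGH_G+p(c-1)\le u(1+1/p)H_q+u\le u(\ell+3).\qquad\square$$

**Upper bound in Theorem 2.** A sampling round that starts with $u$ chunks costs at most $cu\ln v_{j-1}+c+m/\ell^3$ steps. It leaves at most $u/v_{j-1}$ chunks unfinished in expectation. By Lemma 1 and induction on $j$, the expected cost with $j$ reassignments left is at most $cuv_j+j(c+m/\ell^3)$. Initially $cu\le m+c$, where $c\le1+m/\ell^3$. Since $r\le\ell$, the total is at most $(1+o(1))mv_r$. $\square$

**Upper bound in Theorem 3.** Lagrange coding gives overhead at most $d$ with no messages. For the other term, run random replication with $c=\lceil m/p\rceil$, so that there are $G\in[q/2,q]$ chunks. Wait until only $G'=\lfloor q^\theta/\lceil\log_2q\rceil\rfloor$ chunks are unfinished. The expected cost is at most
$$cG(H_G-H_{G'})+m=(1+o(1))(1-\theta)\ell m.$$
Now broadcast the names of these chunks. By Lemma 1, finishing them costs $o(m)$. $\square$

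## Appendix B: Components and Prices

Fix a finite $d\ge2$ and affinely independent inputs, which we call *targets*. Put $\phi(y)=(1,y)^{\otimes d}$. The polynomials of degree at most $d$ are exactly the linear functions of $\phi(y)$. Evaluations on a multiset $S$ therefore determine $f(x_i)$ if and only if $\phi(x_i)\in\operatorname{span}\phi(S)$. In that case we say that $S$ *recovers* $x_i$.

The *deficiency* $\operatorname{def}(S)$ is the dimension of the span of the target tensors modulo $\operatorname{span}\phi(S)$. Adding a point lowers it by 0 or 1.

A multiset of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans intersect trivially. The tensors of $S$, together with the $m$ target tensors, divide into connected *components* whose spans form a direct sum. We use four standard consequences.

- Proportional tensors lie in the same component.
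- Deleting points can only split components.
- If $x_i$ lies in the component $\Gamma$, then $K\subseteq S$ recovers $x_i$ if and only if $K\cap\Gamma$ does.
- $\operatorname{def}(S)$ is the sum of the deficiencies $\operatorname{def}(\Gamma)$ of the components.

A component is *closed* if its deficiency is zero, and *open* otherwise. Let $m_\Gamma$ be its number of targets and $\operatorname{rk}\Gamma$ the dimension of its span.

**Splitting theorem ([14, Theorem 4]).** *Over any field, a connected multiset of nonzero product tensors $z_{a,1}\otimes\dots\otimes z_{a,d}$ spans a space of dimension at least $1+\sum_{j=1}^d(\dim\operatorname{span}_a\{z_{a,j}\}-1)$.*

It gives two properties.

- **(S1)** $\operatorname{rk}\Gamma\ge d(m_\Gamma-1)+1$.
- **(S2)** If $\Gamma$ contains two nonproportional tensors, then $\operatorname{rk}\Gamma\ge d$.

A *copy* of $x_i$ is a point whose tensor is proportional to $\phi(x_i)$. Let $a_i$ be the number of copies in $S$. For $x_i\in\Gamma$, define its *price* by
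$$\pi_i=(a_i-d)^++\frac{\sigma_\Gamma}{m_\Gamma},\qquad \sigma_\Gamma=|S\cap\Gamma|-\sum_{x_{i'}\in\Gamma}(a_{i'}-d)^+ .$$
Then $\pi_i\ge0$ and $\sum_i\pi_i\le|S|$.

For nonnegative integers $A,B$ with $A+B\ge1$, define
$$h(A,B)=\begin{cases}A&\text{if }B=0,\\ (d+1)/2&\text{if }(A,B)=(0,1),\\ d/2+1&\text{otherwise.}\end{cases}$$
Note that $h(A,B)\le\max\{A,d\}$.

**Lemma 2 (Prices).**

*(a) In a closed component, $\pi_i\ge d-d/m_\Gamma$. In an open component, the prices sum to at least $d\,m_\Gamma-d\operatorname{def}(\Gamma)$.*

*(b) Let $x_i$ lie in a closed component. Let $K,\beta_1,\dots,\beta_D$ be disjoint submultisets of $S$, with $D\ge1$. Suppose that $K$ does not recover $x_i$, but each $K\cup\beta_j$ does. If $A$ of the $\beta_j$ contain a copy of $x_i$ and $B=D-A$ do not, then*
$$\pi_i\ge\min\{d,D\}\qquad\text{and}\qquad\pi_i\ge h(A,B).$$

*Proof.* (a) Removing surplus copies does not change a span, so $\sigma_\Gamma\ge\operatorname{rk}\Gamma-\operatorname{def}(\Gamma)$. Now apply (S1). For an open component, also use $d-1+\operatorname{def}(\Gamma)\le d\operatorname{def}(\Gamma)$.

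(b) Let $\Gamma$ be the component of $x_i$. If some target in $\Gamma$ has at least $d$ copies, then $\sigma_\Gamma\ge\operatorname{rk}\Gamma+d-1\ge d\,m_\Gamma$. Hence $\pi_i\ge\max\{a_i,d\}$, which gives both claims.

Otherwise $\pi_i=|S\cap\Gamma|/m_\Gamma$. Let $V$ be the span of $\phi(K\cap\Gamma)$ and $\phi(x_i)$. By hypothesis, each $\phi(\beta_j\cap\Gamma)$ is linearly dependent modulo $V$. Adding it to $V$ therefore raises the dimension by at most $|\beta_j\cap\Gamma|-1$. It follows that $\operatorname{rk}\Gamma\le|S\cap\Gamma|+1-D$. By (S1),
$$\pi_i\ge\frac{d(m_\Gamma-1)+D}{m_\Gamma}\ge\min\{d,D\}.$$

It remains to compare $\pi_i$ with $h$.

- If $B=0$, then $D=A<d$, so $\pi_i\ge A$.
- If $B\ge1$ and $m_\Gamma\ge2$, the display gives $\pi_i\ge\min\{d,(d+D)/2\}\ge h(A,B)$.
- If $B\ge1$ and $m_\Gamma=1$, then $x_i$ can be recovered without using a copy. So (S2) applies, and $\pi_i\ge d\ge h(A,B)$. $\square$

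Given $0<\eta<1$, call a target *cheap* if its component is closed and $\pi_i<d-\eta$. By Lemma 2(a), the component of a cheap target has fewer than $k:=d/\eta$ targets.

## Appendix C: Probabilistic Lemmas

### C.1 The Value of One Round

For $1\le v\le d$, extend $h$ to a function $h_v$ by setting $h_v(0,0)=v$. For $0<\xi<1$, write $\bar\xi=1-\xi$ and
$$g_\xi(v)=\min_{\nu\in\{0,1,\dots\}}F(\nu),\qquad F(\nu)=\bar\xi\nu+v\xi^\nu .$$
We have $1\le g_\xi(v)\le v$.

**Lemma 3.** *Let $A$ and $B$ be independent. If $A\sim\mathrm{Bin}(a,\bar\xi)$ and $B\sim\mathrm{Bin}(a',\bar\xi)$, then $\mathbb E\,h_v(A,B)\ge g_\xi(v)$. If both are Poisson, then $\mathbb E\,h_v(A,B)\ge g(v)$.*

*Proof.* Put $\gamma=g_\xi(v)$, $z_\nu=v\xi^\nu$ and $\Delta=F(a)-\gamma\ge0$. Observe that
$$F(\nu)-F(\nu+1)=\bar\xi(z_\nu-1)=(z_\nu-z_{\nu+1})(1-1/z_\nu).$$
If $z=z_a\ge1$, summing the positive terms with $\nu\ge a$ gives
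$$\Delta\ge\bar\xi(z-1),\qquad \Delta\ge\int_1^z\Big(1-\frac1x\Big)dx\ge\frac{(z-1)^2}{2z}.\tag{1}$$
The integral bound with $a=0$ shows that $\gamma\le1+\ln v$. Hence
$$\kappa:=\gamma-\frac{d+1}2\le\ln2-\frac12<0.2 .$$

Put $\omega=\xi^a-1+2\kappa$. The conditional expectation of $h_v-\gamma$ equals $\Delta$ given $B=0$. It equals $-\omega/2$ given $B=1$, and $1/2-\kappa>0.3$ given any $B\ge2$. So we may assume $\omega>0$ and $a'\ge1$. Then $\kappa>0$ and $\omega<0.4$.

Since $v\ge e^{\gamma-1}\ge e^{1/2+\kappa}$, and $e^{1/2+\kappa}(1-2\kappa)$ decreases in $\kappa$, we get
$$z=v\xi^a\ge e^{1/2+\kappa}(1-2\kappa+\omega)\ge1.2+1.6\omega\ge1+2\omega .$$
Now (1) gives $\Delta\ge2\bar\xi\omega$ and $\Delta\ge\omega^2$. Averaging, $\Delta\ge\bar\xi\omega+\omega^2/2$.

Also $(d+1)/2<\gamma\le F(1)\le1+(d-1)\xi$, so $\xi>1/2$. Put $y=\bar\xi/\xi\le2\bar\xi$ and $t=(a'-1)y$. Keeping only the terms $B=0,1,2$,
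$$\frac{\mathbb E\,h_v-\gamma}{\Pr(B=0)}\ \ge\ \Delta-\frac{y\omega}2-\frac{t\omega}2+0.15\,t^2\ \ge\ \Delta-\bar\xi\omega-\frac{\omega^2}{2.4}\ \ge\ 0.$$

Finally, $\bar\xi\ge\xi\ln(1/\xi)$ gives $g_\xi(v)\ge\xi g(v)$. The Poisson case follows by letting $\xi\to1$ with the two means converging. The expectations converge because $h_v\le A+d$ and the second moments stay bounded. $\square$

### C.2 Filtering a Poisson Process

Consider a Poisson process of constant intensity on $[0,t]\times[p]$. We call its points *rings*. Each ring carries a *block* of $b$ evaluation points, given by a fixed function of its time and worker.

A *filter* examines the rings in time order and keeps or rejects each one. Its decision may depend only on the current ring and the rings *kept* earlier. The kept rings therefore determine a *rejection region*, namely the set of positions at which a ring would have been rejected.

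**Lemma 4.** *Conditionally on the kept rings, the rejected rings form a Poisson process of the original intensity on the rejection region.*

*Proof.* Let $\mu$ be the intensity measure. The Poisson law has constant density with respect to the measure $\sum_j\mu^{\otimes j}/j!$ on finite configurations. Configurations correspond bijectively to pairs consisting of a configuration that the filter keeps entirely and an arbitrary configuration in its rejection region. Under this correspondence the reference measure becomes the product of two such measures. Given the first member of the pair, the second therefore has constant density on the configurations in that region, which is the Poisson law. $\square$

The next lemma shows that cheap recoveries are fragile.

**Lemma 5.** *Let $S$ consist of a fixed multiset $S_0$ and all the blocks. Let $Q$ count the targets that are cheap in $S$ and not recovered by $S_0$. For all $\lambda>0$ and $\delta\ge0$,*
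$$\mathbb E\big[Q\,\mathbf 1\{\operatorname{def}(S)\le\delta\}\big]\le\Big(m\Pr(\mathrm{Poi}(\lambda)<d)+e^\lambda k(\delta+bd)\Big)\Pr(\operatorname{def}(S)\le\delta+bd).$$

*Proof.* Call $x_i$ *exposed* in a multiset $K$ if $\operatorname{def}(K)\le\delta+bd$ and the component of $x_i$ for $K$ is open and has fewer than $k$ targets. Each open component adds at least 1 to the deficiency. So at most $k(\delta+bd)$ targets are exposed in any $K$.

Fix $x_i$ not recovered by $S_0$. Reject a ring if its block, together with $S_0$ and the blocks kept earlier, recovers $x_i$. Let $K_i$ consist of $S_0$ and all kept blocks, and let $D_i$ be the number of rejected rings. Then $K_i$ does not recover $x_i$. Given the kept rings, $D_i$ is Poisson with some mean $\Lambda_i$.

Suppose that $x_i$ is cheap and $\operatorname{def}(S)\le\delta$. Lemma 2(b) gives $D_i<d$, so $x_i$ is exposed in $K_i$. This event therefore has probability at most
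$$\Pr(x_i\text{ exposed in }K_i,\ \Lambda_i>\lambda,\ D_i<d)+\Pr(x_i\text{ exposed in }K_i,\ \Lambda_i\le\lambda).$$

Since $\operatorname{def}(S)\le\operatorname{def}(K_i)$, the first term is at most $\Pr(\mathrm{Poi}(\lambda)<d)\Pr(\operatorname{def}(S)\le\delta+bd)$.

When $\Lambda_i\le\lambda$, we have $S=K_i$ with conditional probability at least $e^{-\lambda}$. So the second term is at most $e^\lambda\Pr(x_i\text{ exposed in }S)$. Summing over $i$ completes the proof. $\square$

## Appendix D: Proof of the Lower Bounds

### D.1 The Hard Schedule

Take affinely independent inputs and $f=0$, and fix the strategy's coins. We prove bounds for a random schedule, uniformly over the coins. Averaging then gives a fixed schedule for each randomized strategy.

We always have $C\ge m$, which settles the case $d=1$. We may also lower $d$, since results that suffice for degree $d$ suffice for every smaller degree.

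Set
$$b=\lceil m\ell^3/q\rceil,\qquad n=m/b\in\Big[\frac q{2\ell^3},\frac q{\ell^3}\Big],\qquad\eta=\ell^{-2}.$$
Give every worker an independent Poisson clock of rate $n/p$. At its first ring, the worker performs a *burst* of $b$ consecutive steps. Later rings produce no steps. After all $p$ bursts, the schedule continues arbitrarily.

Let $T\le\ell$ be bounded away from zero. The number of bursts by time $T$ is binomial with mean $p(1-e^{-nT/p})=(1-o(1))nT$. Hence, with probability $1-o(1)$,
$$\text{at least }(1-o(1))\,Tm\text{ steps occur by time }T.\tag{2}$$

### D.2 Lower Bound in Theorem 2

If $r>\ell$, the claim follows from $C\ge m$. So assume $r\le\ell$. Fix $0<\epsilon<1/2$, and lower $d$ if necessary so that $2\le d\le(1-\epsilon)\ell$. Then $k\le\ell^3$. Put $T=(1-\epsilon)g^r(d)$.

We show that the job finishes by time $T$ with probability $o(1)$. The theorem then follows from (2) and the properties of $g$, by letting $\epsilon\to0$.

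**Step 1: Enlarging the sample.** Number the rounds $0,\dots,r$ and cut off the execution at time $T$. Rounds that have not begun have duration zero. Reassignment times are stopping times, so we may drive round $j$ by a fresh independent copy $\Pi_j$ of the clocks.

Let $t_j$ be the duration of round $j$, rounded up to a multiple of $\eta$. There are $O(\ell^4)$ possible pairs $(j,t_j)$. Every ring of $\Pi_j$, including a repeated ring, carries as its block the first $b$ points of its worker's list in round $j$.

If round $j$ ends in the middle of a burst that began in it, call the remaining points evaluated in that burst its *leftover points*. There are at most $b$ of them.

Put $S_0=\emptyset$. Form $S_{j+1}$ from $S_j$ by adding the blocks of $\Pi_j$ up to time $t_j$ and the leftover points of round $j$. Both $S_j$ and the lists of round $j$ are determined by $\Pi_0,\dots,\Pi_{j-1}$. The multiset $S=S_{r+1}$ contains every point actually evaluated by time $T$.

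By Chebyshev's inequality and a union bound, with probability $1-o(1)$ each $\Pi_j$ has at most $(t_j+\eta)n$ rings up to $t_j$. In that case
$$|S|\le\big(T+3(r+1)\eta\big)m=(T+o(1))m.\tag{3}$$
Let $\mathcal E$ be the event that (3) holds and $S$ recovers every target. It suffices to prove $\Pr(\mathcal E)=o(1)$. From now on, components and prices refer to $S$.

Independently of everything else, choose a uniformly random set $I$ of $L=\lceil\ell^{12}\rceil$ target indices. Let $U_j\subseteq I$ index those not recovered by $S_j$, so that $U_0=I$.

**Step 2: The last round.** The time $t_r$ is determined before the last round begins, and this round has no leftover points. Condition on the earlier rounds and apply Lemma 5, starting from $S_r$, with $\delta=0$ and $\lambda=(1-\epsilon/2)\ell$.

The Chernoff bound gives $\Pr(\mathrm{Poi}(\lambda)<d)\le q^{-\epsilon^2/8}$. Also $e^\lambda kbd\le2m\ell^7q^{-\epsilon/2}$. Thus the probability that $\mathcal E$ holds and $U_r$ contains a cheap target is at most $L(q^{-\epsilon^2/8}+2\ell^7q^{-\epsilon/2})=o(1)$. On the rest of $\mathcal E$,
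$$\sum_{i\in U_r}\pi_i\ge d\,|U_r|-\eta L.\tag{4}$$

**Step 3: Filtering an earlier round.** Fix $j<r$ and put $v=g^{r-j-1}(d)\in[1,d]$. We define a filter on $\Pi_j$.

- Initially, every $i\in U_j$ is *watched*.
- A ring *threatens* a watched $i$ if its block, together with $S_j$ and the blocks kept earlier, recovers $x_i$.
- The *hazard* of $i$ is the total intensity of the positions so far at which a ring would have threatened it. Once the hazard reaches $\ell$, we stop watching $i$.
- A ring is rejected exactly when it threatens some index. It is then *charged* to the smallest such index.

Up to a fixed time $t$, let $A_i$ count the rings charged to $i$ whose blocks contain a copy of $x_i$. Let $B_i$ count the other rings charged to $i$.

Condition on $I$, the earlier rounds and the kept rings up to $t$. By Lemma 4, all these counts are independent Poisson variables, each with mean at most $\ell$. Each of the following statements then fails with probability $O(\ell^{-6})$.

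1. $\sum_{i\in U_j}h_v(A_i,B_i)\ge g(v)|U_j|-\eta L$. This follows from Lemma 3 and Chebyshev's inequality, because each summand has variance at most $3\ell^2$.
2. Every index whose hazard has reached $\ell$ was threatened by some ring. The failure probability is at most $Le^{-\ell}$.
3. At most $2L\ell$ rings were rejected. Their number is Poisson with mean at most $L\ell$.

Take a union bound over the $O(\ell^4)$ pairs $(j,t)$. With probability $1-o(1)$, statements 1–3 hold at $t=t_j$ for every $j<r$, however the strategy times its reassignments.

**Step 4: Uncharged targets are rarely cheap.** For $i\in I$, let $R_i$ be the set of rings rejected up to $t_j$ when the filter is run with $I\setminus\{i\}$ in place of $I$. Call $i$ *exceptional* in round $j$ if $x_i$ is cheap, $|R_i|\le2L\ell$, and the component of $x_i$ meets a block of $R_i$ or a leftover point of round $j$.

List $I$ in random order. Fix all the clocks and all entries of $I$ except one. This fixes $S$, and it fixes $R_i$ for the remaining entry $i$. If $|R_i|\le2L\ell$, the relevant points meet at most $(2L\ell+1)b$ components. Each contains fewer than $k$ cheap targets. The remaining entry is uniform over $m-L+1$ indices. Hence the probability that some entry is exceptional in some round is at most
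$$\frac{rL(2L\ell+1)bk}{m-L+1}=\frac{\ell^{O(1)}}q=o(1).$$

**Step 5: Adding the prices.** Assume $\mathcal E$, inequality (4), statements 1–3, and that no index is exceptional. We claim that each $i\in U_j\setminus U_{j+1}$, with $j<r$, satisfies
$$\pi_i\ge h_v(A_i,B_i)-\eta.\tag{5}$$

If $A_i+B_i\ge1$, apply Lemma 2(b) to the blocks charged to $i$. For $K$, take $S_j$ together with the blocks kept while $i$ was watched.

Suppose instead that $A_i=B_i=0$. Then no ring threatened $i$ alone. Hazards do not depend on charging, so removing $i$ from $I$ changes no decision of the filter. Thus $R_i$ is the actual set of rejected rings, and $|R_i|\le2L\ell$. There are two cases.

- If $i$ is still watched at $t_j$, then $S_j$ and the kept blocks do not recover $x_i$, but $S_{j+1}$ does. So its component meets a rejected block or a leftover point.
- If $i$ is no longer watched, statement 2 supplies a rejected ring that threatened it. That block meets its component.

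Since $i$ is not exceptional, $x_i$ is not cheap. Hence $\pi_i\ge d-\eta\ge v-\eta$, which proves (5).

Every $i\in U_{j+1}$ has $A_i=B_i=0$, and therefore $h_v(A_i,B_i)=v$. Statement 1 and (5) now give
$$\sum_{i\in U_j\setminus U_{j+1}}\pi_i+g^{r-j-1}(d)\,|U_{j+1}|\ \ge\ g^{r-j}(d)\,|U_j|-2\eta L .$$
Sum over $j<r$ and add (4). The sum telescopes to
$$\frac1L\sum_{i\in I}\pi_i\ge g^r(d)-(2r+1)\eta=g^r(d)-o(1).\tag{6}$$

So (6) holds on $\mathcal E$ outside an event of probability $o(1)$. On the other hand, fix clocks for which $\mathcal E$ holds. By (3), the mean over $I$ of the left side of (6) is at most $(1-\epsilon)g^r(d)+o(1)$. By Markov's inequality, (6) then has conditional probability at most $1-\epsilon+o(1)$. Therefore
$$\Pr(\mathcal E)\le(1-\epsilon+o(1))\Pr(\mathcal E)+o(1),$$
and $\Pr(\mathcal E)=o(1)$. $\square$

### D.3 Lower Bound in Theorem 3

Fix $0<\epsilon<\min\{1-\theta,1/3\}$, and lower $d$ if necessary so that $2\le d\le(1-\theta-\epsilon)\ell$. Put $T=(1-2\epsilon)d$ and $s=\lfloor q^\theta\rfloor$. Again it suffices to show that finishing by time $T$ has probability $o(1)$.

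Divide $[0,T]$ into $\lceil nT\rceil$ equal slots. With probability $1-o(1)$, no slot contains more than $\ell$ rings. A *transcript* records the messages and the slots in which they are sent. For each bit it specifies a value, a slot and whether the bit begins a message. So there are at most $(4\lceil nT\rceil+1)^s\le q^s$ transcripts.

Fix a transcript. Let each ring carry the first $b$ points that its worker would evaluate if it started after receiving exactly the messages of the earlier slots. Let $S$ be the union of the blocks up to time $T$.

For the true transcript, $S$ contains every point evaluated outside the slots that hold a message. Hence, if no slot is overfull, finishing by time $T$ implies $\operatorname{def}(S)\le s\ell b$ for some transcript.

For a fixed transcript, write $P(\delta)=\Pr(\operatorname{def}(S)\le\delta)$. Consider $\delta\le bq^{\theta+\epsilon/4}=o(m)$. If $\operatorname{def}(S)\le\delta$ and $Q$ targets are cheap, Lemma 2(a) gives
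$$|S|\ge(d-\eta)(m-Q)-d\delta .$$
By the Chernoff bound, $|S|\le(1-\epsilon)dm$ except with probability at most $e^{-\epsilon^2n/2}$. Together these two inequalities force $Q\ge\epsilon m/2$.

Apply Lemma 5 with $S_0=\emptyset$ and $\lambda=(1-\theta-\epsilon/2)\ell$. This gives
$$\frac{\epsilon m}2\Big(P(\delta)-e^{-\epsilon^2n/2}\Big)\le m\Big(q^{-\epsilon^2/8}+4\ell^6q^{-\epsilon/4}\Big)P(\delta+bd).$$
For large $q$ it follows that $P(\delta)\le\frac12P(\delta+bd)+e^{-\epsilon^2n/2}$.

Starting at $\delta=s\ell b$, we can iterate at least $q^{\theta+\epsilon/8}$ times within the permitted range of $\delta$. Therefore
$$P(s\ell b)\le2^{-q^{\theta+\epsilon/8}}+2e^{-\epsilon^2n/2}=o(q^{-s}).$$
A union bound over the transcripts completes the proof. $\square$

### D.4 Proof of Corollary 2

The strategy of Section 3 is linear, which gives the upper bounds. The lower bound used only the independence of the target tensors, the span condition for recovery, and (S1)–(S2). We verify these in each case. A task whose tensor is zero can be replaced by any other task, since this only enlarges the spans.

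(a) Suppose that $f(x_i)=\sum_jc_jf(\sum_l\alpha_{jl}x_l)$ identically. Choose a degree $d'$ for which the homogeneous Taylor part of $f$ at the origin is nonzero at some point $z$. We can take $d'=\deg f$ for a polynomial, and $d'$ arbitrarily large otherwise. Substituting $x_l=t_lz$ and comparing terms of degree $d'$ gives
$$t_i^{d'}=\sum_jc_j(\alpha_j\cdot t)^{d'}.$$
Differentiating in $t_i$ gives an identity of the same form for every smaller positive exponent. So $e_i^{\otimes d}\in\operatorname{span}_j\{\alpha_j^{\otimes d}\}$ for all $1\le d\le d'$. Use $\phi(\alpha)=\alpha^{\otimes d}$, with the unit vectors $e_i$ as targets. For $d\ge2$, the splitting theorem gives (S1)–(S2).

(b) Restrict the decoding identity to matrices supported on their top-left entry. This gives $e_i\otimes e_i\in\operatorname{span}_j\{\alpha_j\otimes\alpha'_j\}$. Use these tensors with $d=2$. The splitting theorem gives (S1), and (S2) is immediate. $\square$

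## Appendix E: Proof for Independent Stragglers

**Upper bound in Theorem 4.** When $j\ge1$ further rounds remain, dispatch $\nu$ copies of every unfinished input, where $\nu$ minimizes $\nu+\xi^\nu W_{j-1}$. If $u$ inputs reach the last round, dispatch $\lceil(du+m^{2/3})/\bar\xi\rceil$ Lagrange coded points. By Chebyshev's inequality, at least $du$ return with probability $1-o(1)$. By induction, the expected cost is $W_rm+o(m)$.

**Lower bound in Theorem 4.** Take affinely independent inputs and $f=0$, and fix $0<\eta<1$. Let $S$ be the multiset of all returned points. The expected number dispatched is $\mathbb E|S|/\bar\xi$, and $\bar\xi W_r=g_\xi^r(d)$. So we must show that $\mathbb E|S|\ge(g_\xi^r(d)-o(1))m$.

Suppose that $x_i$ is unrecovered at the start of a round. Examine the dispatched points in a fixed order. Call a point *decisive* if it recovers $x_i$ together with the earlier rounds and the preceding nondecisive points that returned. The outcomes of the nondecisive points determine which points are decisive. Given these outcomes, the decisive points still return independently.

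Let $A$ count the returned decisive copies of $x_i$, and let $B$ count the other returned decisive points. These counts are conditionally independent binomials. The target is recovered in this round exactly when $A+B\ge1$.

If $x_i$ is first recovered before the last round, put $Z_i=h(A,B)$, using the counts of that round. Otherwise put $Z_i=d$. Lemma 3 and backward induction over the rounds give $\mathbb EZ_i\ge g_\xi^r(d)$.

Let $Q$ count the cheap targets first recovered in the last round. The proof of Lemma 5 applies with $b=1$ and $\delta=0$, where $\Lambda_i$ is now the number of decisive points. We have $D_i\sim\mathrm{Bin}(\Lambda_i,\bar\xi)$, so the factor $e^\lambda$ becomes $\xi^{-\lambda}$. Taking $\lambda=\lfloor\ln m/(2\ln(1/\xi))\rfloor$ gives
$$\mathbb E\big[Q\,\mathbf 1\{\operatorname{def}(S)=0\}\big]\le m\Pr(\mathrm{Bin}(\lambda,\bar\xi)<d)+\sqrt m\,kd=o(m).$$

If the job succeeds, Lemma 2(b) gives $|S|\ge\sum_iZ_i-\eta m-dQ$. If it fails, then $Z_i\le a_i+d$ still gives $|S|\ge\sum_iZ_i-dm$. Since failure has probability $o(1)$,
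$$\mathbb E|S|\ge\big(g_\xi^r(d)-\eta-o(1)\big)m .$$
Letting $\eta\to0$ completes the proof. $\square$
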